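\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\xf}{x_{\mathrm f}}
\newcommand{\xs}{x_{\mathrm s}}
\newcommand{\Df}{\Delta_{\mathrm f}}
\newcommand{\Ds}{\Delta_{\mathrm s}}
\newcommand{\betaf}{\beta_{\mathrm f}}
\newcommand{\betas}{\beta_{\mathrm s}}
\newcommand{\kp}{\kappa_{\mathrm p}}
\newcommand{\chim}{\chi_{\mathrm m}}
\newcommand{\chiM}{\chi_{\mathrm M}}
\newcommand{\ti}{\tilde{\imath}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tref}{T^*_{\mathrm{el}}}

\title{A Direct Lyapunov Proof of Regional Practical Stability for a Sensorless PMSM Controller-Observer with Unknown Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

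\begin{abstract}
We give a short, self-contained proof of regional practical stability for the sensorless controller-observer of Bosso, Tilli and Conficoni.
As in their work, the rotor speed is bounded, bounded away from zero and has a bounded derivative, the torque reference is bounded and $\mathcal C^1$, and the current loop is tuned sufficiently fast.
An explicit quadratic Lyapunov function replaces the analysis of persistency of excitation.
It applies to the actual closed loop, so no singular perturbation theorem is needed.
The proof covers every compact subset of the basin of the ideal attitude observer and gives exponential bounds.
The injection amplitude may lie in any fixed compact subset of $(0,\infty)$, so it need not be large.
We also show that an upper bound on it is necessary: the original statement is false if read as uniform over all large amplitudes.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear Observers $\cdot$ Adaptive Control $\cdot$ Lyapunov Methods $\cdot$ Signal Injection

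\section{Introduction}

A sensorless drive for a Permanent Magnet Synchronous Machine (PMSM) must recover the rotor position and speed from currents and voltages.
Bosso, Tilli and Conficoni \cite{BTC} do this when the flux, the stator resistance and the mechanical model are all unknown.
Their scheme couples the slow attitude observer of \cite{TBC} to a fast adaptive current loop, which injects a sinusoid to identify the resistance.
Their main theorem asserts regional practical asymptotic stability of the interconnection.

The only proof of that theorem known to us is the one in \cite{BTC}. It has three ingredients:
\begin{itemize}
\item a $\mathcal{KL}$ estimate for the ideal attitude observer, imported from \cite[Lemma 1]{TBC};
\item stability of a boundary layer system, derived from a Gramian estimate, a perturbation argument for that estimate, and the theory of uniform complete observability \cite{SB};
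\item a general theorem on systems with two time scales (see \cite{TMN} for this theory), which transfers both estimates to the closed loop.
\end{itemize}

We use none of these.
The main observation is that the energy of the fast errors dissipates in every direction except that of the resistance error, and that one polynomial cross term supplies the missing dissipation.
The cross term does not involve the torque-producing current, so no slow variable has to be frozen or differentiated in computing it.
For the slow errors we use the exponential of a hitting time.
The theorem then follows by integrating two scalar linear differential inequalities.

Both devices have precedents.
Adding auxiliary terms to a weak Lyapunov function is an established method in adaptive control; see \cite{MQM,RM} for strict Lyapunov functions under general excitation hypotheses.
The hitting time construction is described in \cite[Section 5]{GSW}, which traces Lyapunov functions with exact exponential decay to \cite{Bhatia}.
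The phase portrait of the attitude observer and its energy function are those of \cite{TBC,BAT}.
Our contribution is the particular cross term, the proof it permits, and the counterexamples of Section \ref{sec:limits}.

One point of the original statement must be corrected.
As printed, it allows every injection amplitude above a threshold $W^*$, with one tuning and one decay estimate for all of them.
We prove that this is impossible.
The amplitude must be fixed, or kept in a bounded range, before these are chosen; the upper Gramian bound in \cite{BTC} also requires this.
With that correction we prove the whole statement, under the same assumptions and with any $W^*>0$.

Section \ref{sec:notation} lists the standard facts we use, and Section \ref{sec:model} derives the error system.
The proof is in Section \ref{sec:proof}.
Section \ref{sec:limits}, on which the proof does not depend, shows that the correction is needed, and Section \ref{sec:conclusions} concludes.

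\section{Notation and Useful Results}\label{sec:notation}

\subsection{Notation}
Norms are Euclidean, $(v,w)$ stacks two column vectors, and $\mathcal J$ is the planar rotation by $\pi/2$.
We identify $\mathbb S^1$ with $\mathbb R/2\pi\mathbb Z$, so the variable $\eta$ of \cite{BTC} is $(\cos\vartheta,\sin\vartheta)$.
A \emph{proper indicator} of a point in an open set $\mathcal R$ is a continuous map $\mathcal R\to[0,\infty)$ that vanishes exactly at that point and has compact sublevel sets.
The letter $C$ denotes positive constants that may change from line to line and never depend on time or on the small parameter $\eps$.

\subsection{Equilibria of Smooth Vector Fields}
We use three textbook facts about a smooth system $\dot x=f(x)$ \cite{Khalil,Perko}.
\begin{itemize}
\item \emph{Linearization.} If $f(0)=0$ and $df(0)$ is Hurwitz, there are a positive definite quadratic form $P$ and $\alpha>0$ with $dP\cdot f\le-\alpha P$ near $0$.
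\item \emph{LaSalle's principle.} If a smooth $V$ has compact sublevel sets and $dV\cdot f\le0$, every solution approaches the largest invariant subset of $\{dV\cdot f=0\}$.
\item \emph{Stable manifold theorem.} On a surface, the points attracted to a hyperbolic saddle form an immersed curve.
\end{itemize}
The last two serve only to describe the complement of the basin of attraction.

\section{Model Formulation and Problem Statement}\label{sec:model}

Let $\omega$ be the electrical rotor speed, $\varphi$ the flux amplitude, $R$ and $L$ the stator resistance and inductance, and $p$ the number of pole pairs.
The speed has constant sign, and we set $\chi=|\omega|\varphi$ and $\xi=\operatorname{sgn}(\omega)/\varphi$.
In the observer frame, which rotates at speed $\hat\omega$ and has alignment error $\vartheta$, the current $i$ and voltage $u$ obey
\[
L\frac{di}{dt}=-Ri+u+h-L\hat\omega\mathcal Ji,\qquad
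\dot\vartheta=\chi\xi-\hat\omega,\qquad
h=\chi\,(\sin\vartheta,-\cos\vartheta).
\]
Throughout the paper we use only the following consequence of Assumptions 1--2 of \cite{BTC}.

\begin{assumption}\label{hyp}
The signal $\chi$ is $M$-Lipschitz and $0<\chim\le\chi(t)\le\chiM$ for $t\ge0$.
The torque reference $\Tref$ is $\mathcal C^1$ and $|\Tref(t)|\le T^*_{\max}$ for $t\ge0$.
\end{assumption}

Fix positive gains $k_\eta,\gamma,\kappa_e,\kp,\kappa_z$.
For $\eps>0$ put $k_e=\kappa_e/\eps$, $k_{\mathrm p}=\kp/\eps$ and $k_z=L\kappa_z/\eps$.
With $\Omega^T(i)=\begin{pmatrix}-i&I_2\end{pmatrix}$, the scheme of \cite{BTC} is
\begin{gather*}
\hat\omega=|\hat h|\hat\xi+k_\eta\hat h_1,\qquad
\dot{\hat\xi}=\gamma\hat h_1,\qquad
(\hat R,\hat h)=\hat\theta+k_z\bigl(-\tfrac12|i|^2,\;i\bigr),\\
\dot{\hat\imath}=v+k_{\mathrm p}(i-\hat\imath),\qquad
\dot{\hat\theta}=-k_z\Omega(i)v,\qquad
v=L^{-1}(u-\hat Ri+\hat h)-\hat\omega\mathcal Ji .
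\end{gather*}
The voltage is chosen so that $v=di^*/dt-k_e(\hat\imath-i^*)$, where
\[
i^*=(w_1,q),\qquad \eps\dot w=(w_2,-w_1),\qquad q=\tfrac{2}{3p}\,\hat\xi\,\Tref .
\]
The injection amplitude $|w|$ is constant in time.

Define $e=\hat\imath-i^*$, $\ti=i-\hat\imath$, $z=(\hat R-R,\hat h-h)$ and $\tilde\xi=\xi-\hat\xi$.
The fast and slow errors are $\xf=(e,\ti,z)\in\mathbb R^7$ and $\xs=(\vartheta,\tilde\xi)\in\mathbb S^1\times\mathbb R$.
The current and the regression residual $r=\Omega^T(i)z$ are
\begin{equation}\label{eq:r}
i=(w_1,q)+e+\ti,\qquad r=(z_2,z_3)-z_1\,i .
\end{equation}
A prime denotes $\eps\,d/dt$, the derivative in the fast time $\tau=t/\eps$.
Since $di/dt=v-r/L$, the exact error system, numbered (22) in \cite{BTC}, is
\begin{equation}\label{eq:sys}
\begin{aligned}
w'&=(w_2,-w_1), &\qquad e'&=-\kappa_e e+\kp\ti,\\
\ti'&=-\kp\ti-\eps r/L, & z'&=-\kappa_z\Omega(i)r-\eps\,(0,\dot h),\\
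\dot x_{\mathrm s}&=\chi f(\xs)+N,
\end{aligned}
\end{equation}
where
\[
f(\xs)=\begin{pmatrix}\tilde\xi-k_\eta\sin\vartheta\\-\gamma\sin\vartheta\end{pmatrix},\qquad
N=\begin{pmatrix}(\chi-|\hat h|)\hat\xi-k_\eta z_2\\-\gamma z_2\end{pmatrix}.
\]
With $(\hat R,\hat h)$ as state in place of $z$, the right-hand side is continuous in time and locally Lipschitz in the state.
Solutions are therefore unique and continue as long as they are bounded.
Relations involving $\dot h$ hold almost everywhere.

We have $\bigl|\chi-|\hat h|\bigr|\le|z|$ and $|\dot h|\le M+\chiM|\dot\vartheta|$.
Hence, while $(\xf,\xs)$ stays in a given compact set,
\begin{equation}\label{eq:basic}
|N|\le C|z|,\qquad |q|+|\dot\vartheta|+|\dot h|\le C,
\end{equation}
with $C$ independent of $\eps$ and $w$.

The problem is to prove forward completeness and the bounds
\begin{equation}\label{eq:KL}
|\xf(t)|\le\betaf(|\xf(0)|,t/\eps)+\delta,\qquad
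\sigma(\xs(t))\le\betas(\sigma(\xs(0)),t)+\delta,\qquad t\ge0 .
\end{equation}
Theorem 1 of \cite{BTC} asserts that there are an open region $\mathcal R\ni0$ independent of $\chi$ and $\Tref$, a proper indicator $\sigma$ of $0$ in $\mathcal R$, and $\betaf,\betas\in\mathcal{KL}$ with the following property.
For all $\Df,\Ds,\delta>0$ there are $\eps^*,W^*>0$ such that \eqref{eq:KL} holds whenever $\eps<\eps^*$, $|w(0)|\ge W^*$, $|\xf(0)|\le\Df$ and $\sigma(\xs(0))\le\Ds$.
We replace $|w(0)|\ge W^*$ by $|w(0)|\in\mathcal W$, where $\mathcal W\subset(0,\infty)$ is an arbitrary compact set given in advance.

\section{The Proposed Analysis}\label{sec:proof}

\subsection{A Lyapunov Function for the Attitude Observer}

Let $\mathcal B$ be the set of points attracted to $0$ by the autonomous field $f$.
It depends only on $k_\eta$ and $\gamma$.

\begin{lemma}\label{lem:slow}
The set $\mathcal B$ is open and connected, and its complement is an immersed curve.
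There are $a>0$ and a $\mathcal C^1$ proper indicator $\sigma_0$ of $0$ in $\mathcal B$ such that $d\sigma_0\cdot f=-a\sigma_0$.
\end{lemma}

\begin{proof}
The Jacobian of $f$ is bounded in norm by some $\ell$.
So the flow $\phi_s$ exists for all $s\in\mathbb R$, and $|d\phi_s|\le\exp(\ell|s|)$.
The characteristic polynomial of $df(0)$ is $\lambda^2+k_\eta\lambda+\gamma$, which is Hurwitz.
After scaling $P$, we thus have $dP\cdot f\le-\alpha P$ on a small ellipse $E=\{P\le1\}$.
Then $\mathcal B=\bigcup_s\phi_s(\operatorname{int}E)$ is open and connected.

An orbit in $\mathcal B\setminus\{0\}$ eventually lies in $E$.
It cannot lie there for all negative times, because $P$ would be unbounded.
It therefore crosses $\partial E$, and it does so transversally and only once, since $dP\cdot f<0$ on $\partial E$.
By the implicit function theorem, the time $S(x)\in\mathbb R$ with $\phi_{S(x)}(x)\in\partial E$ is smooth in $x$.
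Set
\[
a=\ell+1,\qquad \sigma_0(x)=\exp(aS(x)),\qquad \sigma_0(0)=0 .
\]
The sublevel sets $\{\sigma_0\le\exp(as)\}=\phi_{-s}(E)$ are compact neighborhoods of $0$, so $\sigma_0$ is a proper indicator.
For each $s$ we have $\sigma_0=\exp(as)\,\sigma_0\circ\phi_s$.
Differentiating in $s$ gives $d\sigma_0\cdot f=-a\sigma_0$.
Differentiating in $x\in E\setminus\{0\}$ and then setting $s=S(x)\le0$ gives
\[
|d\sigma_0(x)|\le\exp(S(x))\max_{\partial E}|d\sigma_0|\longrightarrow0\quad\text{as }x\to0,
\]
so $\sigma_0$ is also $\mathcal C^1$ at $0$.

Finally, $V=\gamma(1-\cos\vartheta)+\tilde\xi^2/2$ satisfies $dV\cdot f=-\gamma k_\eta\sin^2\vartheta$.
By LaSalle's principle every orbit tends to $0$ or to $(\pi,0)$.
Since $\det df(\pi,0)=-\gamma<0$, the complement of $\mathcal B$ is the stable curve of a hyperbolic saddle.
\end{proof}

\subsection{A Lyapunov Function for the Current Controller-Observer}

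Put $K=\sqrt{3\max\{\kappa_e/\kp,\ \kp/\kappa_e\}}$.
It will matter that $K$ does not depend on the compact sets in the next lemma.

\begin{lemma}\label{lem:fast}
Let $\mathcal W\subset(0,\infty)$ and $\mathcal D\subset\mathbb R^7\times\mathbb S^1\times\mathbb R$ be compact.
There are $c,C>0$ such that, for every $\eps>0$, every solution of \eqref{eq:sys} with $|w(0)|\in\mathcal W$ satisfies
\[
|\xf(t)|\le K\exp(-ct/\eps)\,|\xf(0)|+C\eps
\]
provided $(\xf,\xs)$ stays in $\mathcal D$ on $[0,t]$.
\end{lemma}

\begin{proof}
Let $y=(e,\ti,r)$, and define the energy and the cross term
\[
Q=\frac{\kappa_e}{\kp}|e|^2+|\ti|^2+|z|^2,\qquad
G=w_2z_1(2z_2-w_1z_1).
\]
By \eqref{eq:r} and \eqref{eq:basic}, the quantities $w,z,i,r,\dot h$ are bounded uniformly in $\eps$.
Using $z^T\Omega(i)r=|r|^2$ and $2\kappa_e e^T\ti\le(\kappa_e^2/\kp)|e|^2+\kp|\ti|^2$, we get
\begin{equation}\label{eq:Q}
Q'\le-\kappa|y|^2+C\eps|\xf|,\qquad \kappa=\min\{\kappa_e^2/\kp,\ \kp,\ 2\kappa_z\}.
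\end{equation}
From $w'=(w_2,-w_1)$ we obtain the key identity
\begin{equation}\label{eq:key}
G'=-|w|^2z_1^2-2w_1z_1(z_2-w_1z_1)+\frac{\partial G}{\partial z}\,z' .
\end{equation}
By \eqref{eq:r}, the factor $z_2-w_1z_1=r_1+(e_1+\ti_1)z_1$ has modulus at most $C|y|$.
Also $|\partial G/\partial z|\le C|z|$ and $|z'|\le C(|y|+\eps)$.
So the last two terms of \eqref{eq:key} are at most $C|\xf|(|y|+\eps)$.

For the first term, $(z_2,z_3)=r+z_1i$ gives $|\xf|^2\le C(z_1^2+|y|^2)$.
As $\min\mathcal W>0$, there is $b>0$ with $|w|^2z_1^2\ge2b|\xf|^2-C|y|^2$.
Young's inequality now yields, for some constant $C_0$,
\begin{equation}\label{eq:G}
G'\le-b|\xf|^2+C_0(|y|^2+\eps^2).
\end{equation}

Since $|G|\le CQ$, we can fix $\mu>0$, independent of $\eps$, with $\mu C_0\le\kappa$ and $\mu|G|\le Q/2$.
Then $U=Q+\mu G$ lies between $Q/2$ and $3Q/2$.
By \eqref{eq:Q}, \eqref{eq:G} and Young's inequality, for some $c>0$,
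\[
U'\le-\mu b|\xf|^2+C\eps|\xf|+C\eps^2\le-2cU+C\eps^2 .
\]
Integration gives $Q(t)\le3\exp(-2ct/\eps)\,Q(0)+C\eps^2$.
Comparing $Q$ with $|\xf|^2$ and taking square roots proves the claim.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{hyp} hold, let $\mathcal W\subset(0,\infty)$ be compact, and let $\Df,\Ds>0$.
There are $c,C,\eps^*>0$ such that, for $0<\eps<\eps^*$, every solution of \eqref{eq:sys} with
\[
|w(0)|\in\mathcal W,\qquad |\xf(0)|\le\Df,\qquad \xs(0)\in\mathcal B,\qquad \sigma_0(\xs(0))\le\Ds
\]
is forward complete, keeps $\xs$ in $\mathcal B$, and satisfies for all $t\ge0$
\begin{align}
|\xf(t)|&\le K\exp(-ct/\eps)\,|\xf(0)|+C\eps,\label{eq:fast}\\
\sigma_0(\xs(t))&\le\exp(-a\chim t)\,\sigma_0(\xs(0))+C\eps.\label{eq:slow}
\end{align}
The constants depend on $\chi$ and $\Tref$ only through $\chim$, $\chiM$, $M$ and $T^*_{\max}$.
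\end{theorem}

\begin{proof}
The open set $\mathcal O=\{|\xf|<K\Df+1\}\times\{\sigma_0<\Ds+1\}$ has compact closure $\mathcal D\subset\mathbb R^7\times\mathcal B$.
Let $[0,t_1)$ be the largest interval on which the solution exists with $(\xf,\xs)\in\mathcal O$.
Lemma \ref{lem:fast} gives \eqref{eq:fast} on this interval.
Since $d\sigma_0$ is bounded on $\mathcal D$, Lemma \ref{lem:slow} and \eqref{eq:basic} give
\[
\frac{d}{dt}\sigma_0(\xs)=-a\chi\sigma_0+d\sigma_0\cdot N\le-a\chim\sigma_0+C\exp(-ct/\eps)+C\eps .
\]
The integral of $\exp(-ct/\eps)$ over $[0,\infty)$ is $\eps/c$, so \eqref{eq:slow} also holds on $[0,t_1)$.

Take a common constant $C$ in \eqref{eq:fast} and \eqref{eq:slow}.
It is independent of $\eps$ and $t_1$, so we may set $\eps^*=1/(2C)$.
For $\eps<\eps^*$ we then have $|\xf|\le K\Df+\frac12$ and $\sigma_0\le\Ds+\frac12$ on $[0,t_1)$.
These inequalities define a compact subset of $\mathcal O$, and $|w|$ is constant, so $t_1=\infty$.
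\end{proof}

It remains to put the result in the form \eqref{eq:KL}.
The proof in \cite{BTC} works on the whole basin and selects $\betaf$ after $\Ds$, whereas the statement there selects $\betaf$ first.
We cover both orders.

\begin{corollary}\label{cor:KL}
Let Assumption \ref{hyp} hold, let $\mathcal W\subset(0,\infty)$ be compact, and set $\betas(s,t)=s\exp(-a\chim t)$.
\begin{enumerate}
\item[a)] Take $\mathcal R=\mathcal B$ and $\sigma=\sigma_0$.
For each $\Ds>0$ there is $\betaf\in\mathcal{KL}$ with the following property.
For all $\Df,\delta>0$ there is $\eps^*>0$ such that, for $0<\eps<\eps^*$, all solutions with $|w(0)|\in\mathcal W$, $|\xf(0)|\le\Df$ and $\sigma(\xs(0))\le\Ds$ are forward complete and satisfy \eqref{eq:KL}.
\item[b)] For any $m>0$, take $\mathcal R=\{\sigma_0<m\}$ with the proper indicator $\sigma=\sigma_0/(m-\sigma_0)$.
Then a single $\betaf$ has this property for all $\Ds>0$.
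Every compact subset of $\mathcal B$ lies in such a region.
\end{enumerate}
\end{corollary}

\begin{proof}
a) Let $c_n$ be the rate in Theorem \ref{thm:main} for $\Df=n\in\{1,2,\dots\}$.
Choose a continuous, positive, nonincreasing function $\bar c$ on $[0,\infty)$ with $\bar c\le c_n$ on $[n-1,n]$.
Then $\betaf(s,\tau)=Ks\exp(-\bar c(s)\tau)$ is of class $\mathcal{KL}$.
Given $\Df$ and $\delta$, apply the theorem for the finitely many $n\le\lceil\Df\rceil$, and take $\eps^*$ small enough for all of them, with each $C\eps^*\le\delta$.

b) Use the $\betaf$ that a) provides for $\{\sigma_0\le m\}$.
The map $g(s)=s/(m-s)$ is increasing and convex on $[0,m)$ with $g(0)=0$, and $\sigma_0(\xs(0))\le g^{-1}(\Ds)<m$.
By \eqref{eq:slow} and uniform continuity of $g$ on compact intervals, for small $\eps$,
\[
\sigma(\xs(t))\le g\bigl(\exp(-a\chim t)\,\sigma_0(\xs(0))\bigr)+\delta\le\exp(-a\chim t)\,\sigma(\xs(0))+\delta .\qedhere
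\]
\end{proof}

The generated torque is $T_{\mathrm{el}}=\frac{3p}{2\xi}(i_2\cos\vartheta-i_1\sin\vartheta)$.
By \eqref{eq:r}, on $\mathcal D$ it differs from $\Tref$ by at most $C(|\xf|+\operatorname{dist}(\xs,0))$.
The residual torque error therefore tends to zero with $\eps$.

\section{Limits of Uniformity}\label{sec:limits}

We first show that neither $\eps^*$ nor $\betaf$ can be uniform over all large amplitudes.
The reason is that a very large injection freezes the estimate $\hat h_1$.

\begin{proposition}\label{prop:W}
Let Assumption \ref{hyp} hold and let $W_n\to\infty$.
Consider the solutions of \eqref{eq:sys} with parameters $\eps_n$ and initial data
\[
w(0)=(0,W_n),\qquad e(0)=\ti(0)=0,\qquad z(0)=(0,1,0),\qquad \xs(0)=0 .
\]
Whatever $\mathcal R,\sigma,\betaf,\betas$ are, these solutions cannot all be forward complete and satisfy \eqref{eq:KL} in either of the following cases:
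\begin{enumerate}
\item[a)] $\eps_n=\eps$ is constant and $\delta>0$ is arbitrary;
\item[b)] $\eps_n\to0$ and $\delta=1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose otherwise.
Then $(\xf,\xs)$ stays in a compact set independent of $n$, so \eqref{eq:basic} holds uniformly in $n$.
Work on any bounded interval $[0,\bar\tau]$ of fast time.
From $(|z|^2)'\le-2\kappa_z|r|^2+C\eps_n$, the residuals $r$ are bounded in $L^2(0,\bar\tau)$.
Since $w_1=W_n\sin\tau$,
\[
z_1'=\kappa_z\,i^Tr=\kappa_zW_n\,r_1\sin\tau+O(|r|).
\]
Integrating and dividing by $W_n$ gives $\int_0^\tau r_1(s)\sin s\,ds\to0$ for every $\tau\le\bar\tau$.
Every weak $L^2$ limit point of the functions $r_1$ thus vanishes almost everywhere, so $r_1\to0$ weakly.
Now $\hat h_1'=-\kappa_zr_1$ and $\hat h_1(0)=1$.
Hence $\hat h_1\to1$ for each $\tau\ge0$, and the convergence is bounded.

In case a), $\tilde\xi(t)=-\gamma\int_0^t\hat h_1\to-\gamma t$ for every $t$, which contradicts the uniform bound on $\xs$.
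In case b), $\vartheta\to0$ at each fixed $\tau$, so $z_2=\hat h_1-\chi\sin\vartheta\to1$.
Then $\betaf(1,\tau)\ge1/2$ for all $\tau$, which is impossible.
\end{proof}

Case a) refutes the literal reading of \cite[Theorem 1]{BTC}.
The next result explains why Corollary \ref{cor:KL} has two parts.

\begin{proposition}\label{prop:q}
Let Assumption \ref{hyp} hold with $\Tref(0)\ne0$, and let $\mathcal W=\{W\}$ with $W>0$.
Then $\betaf$ in Corollary \ref{cor:KL}\,a) cannot be chosen independently of $\Ds$.
\end{proposition}

\begin{proof}
The complement of $\mathcal B$ has measure zero, so we can choose $\xs(0)\in\mathcal B$ with $q_0=q(0)$ of arbitrarily large modulus.
Take $e(0)=\ti(0)=0$ and $z(0)=\nu=(1,0,q_0)/\sqrt{1+q_0^2}$.
By continuous dependence, as $\eps\to0$ the solution converges on bounded intervals of fast time to that of
\[
e=\ti=0,\qquad i=(w_1,q_0),\qquad z'=-\kappa_z\Omega(i)r .
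\]
For this limit, $\int_0^\infty|r|^2d\tau\le1/(2\kappa_z)$ and $|\Omega^T(i)\nu|\le W/|q_0|$.
The Cauchy--Schwarz inequality gives
\[
|z(\tau)|\ge\nu^Tz(\tau)\ge1-\frac{W}{|q_0|}\sqrt{\frac{\kappa_z\tau}{2}} .
\]
Taking $\delta=1/2$ and letting $|q_0|\to\infty$, a common $\betaf$ would again satisfy $\betaf(1,\tau)\ge1/2$ for all $\tau$.
\end{proof}

\section{Conclusions and Future Works}\label{sec:conclusions}

Under the assumptions of \cite{BTC}, and for injection amplitudes in a compact subset of $(0,\infty)$, regional practical stability follows from identity \eqref{eq:key}, a hitting time and an exit time argument.
Every positive amplitude is admissible, but no single tuning serves all large ones.
We have not optimized the constants.
Finding the amplitude that gives the fastest decay for a given torque range is a natural next step.

\end{document}
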